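\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{Identification of implicitly defined objective functions from equilibrium portfolios}
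\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an equilibrium portfolio reveals the implicitly defined objective function of the agent who holds it. The market coefficients are deterministic. The portfolio is a continuous state-independent equilibrium of a CRRA betweenness preference, and at some time it is nonzero and interior to the constraint set. The answer depends on the complex singularities of the agent's effective risk aversion, viewed as a function of the remaining variance. If this function has no holomorphic extension to the open right half-plane, which is the generic case, then the portfolio identifies the preference among all regular implicit objectives, homothetic or not. If it extends to a neighborhood of the closed half-plane, and its running average has a positive limit at infinity in that half-plane, then infinitely many preferences share the portfolio. Among weighted and mixed CRRA utilities, identification fails exactly when the effective risk aversion is constant. Among all regular objectives, the mixture with weight $p\in(0,1)$ on risk aversion $2$ and weight $1-p$ on risk aversion $3$ is identified if and only if $p>1/\sqrt2$.

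\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 91G10, 93E20, 35K05, 35R30\\
\noindent\textbf{Keywords:} implicitly defined objective function, equilibrium strategy, betweenness preference, inverse problem, zeros of caloric functions
\end{abstract}

\section{Introduction}

This paper studies the inverse of an equilibrium control problem. Liang, Xia and Zhang \cite{LXZ} consider an agent whose objective $J$ solves $\E[K(X(T),J)]=0$, and they characterize her closed-loop equilibrium strategies. Their main application is $K(x,z)=F(x/z)$, the constant-relative-risk-aversion (CRRA) case of the betweenness preferences of \cite{Chew,Dekel}. With deterministic market coefficients, their equilibrium portfolio depends on $F$ only through a function $G$ introduced in \cite{LXY}. When the remaining variance of log-wealth is $y$, the agent invests as a Merton investor with relative risk aversion $1/G(y)$ would. Does this portfolio determine her preference?

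For expected utility the corresponding question is classical.\footnote{The inverse Merton problem goes back to \cite{Black,HH}; see also \cite{CHO}. The inference of utilities together with time preferences is studied in \cite{CWX}, and the recovery of a utility from a value function in \cite{Inv}.} In that case the portfolio near the terminal time displays the Arrow--Pratt index at every level of wealth. For a CRRA betweenness preference it displays only the number $-F''(1)/F'(1)$, and everything else has to be read from the dependence on time. Identification can fail, since the weighted utilities of \cite[Example 4.8]{LXZ} have constant $G$. We know of no earlier result on when it holds.

We make three contributions, all under the assumption that the portfolio is at some time nonzero and interior to the constraint set. First, we show that the preference is identified whenever $1/G$ has no holomorphic extension to $\{\re y>0\}$. The competing objectives satisfy mild regularity and growth conditions, and need not be homothetic or concave. The criterion holds on an open dense set of preferences. Second, we prove a converse: if $1/G$ extends across the imaginary axis and satisfies a condition at infinity, then an infinite-dimensional family of preferences has the same equilibrium. Third, we settle the question completely within the class of $F$ for which $F(e^w)$ is entire of order less than two. This class contains all the examples of \cite{LXZ}. Within it, identification fails exactly when $G$ is constant, and the bound on the order is sharp. So a non-constant $G$, however close to a constant, determines the whole mixing measure of a mixed CRRA utility.

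The proofs reduce the problem to asking when one zero curve determines a solution of the heat equation. The closest earlier work is on the recovery of a signal from its zero-crossings \cite{YP,AK}. In particular, Allen and Kon \cite{AK} recover exponentially decaying data by a moment expansion at infinite time, using the zeros of Hermite polynomials. Our data do not decay and may grow exponentially, so that expansion is not available. We use Hermite zeros at finite complex times instead. This requires showing that a holomorphic zero curve cannot run off to infinity. For bounded solutions in real time, a result of this kind is obtained in \cite{NV} from the maximum principle. We prove an a priori estimate that holds in complex time.\footnote{For other results on zeros under the heat flow in complex time, see \cite{PKS,HHJK}.} We also use Schur's irreducibility theorem \cite{Schur29,Schur31} and Hill's contour integral for the non-characteristic Cauchy problem \cite{Hill}.

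Section \ref{sec:model} describes the model and defines identification. Section \ref{sec:main} gives the general results, and Section \ref{sec:app} applies them to weighted and mixed CRRA utilities. The a priori estimate and the longer proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Notation}

Let $\Pi=\{y\in\CC:\re y>0\}$, let $D(y,\rho)$ be the open disc with center $y$ and radius $\rho$, and let $\xi$ be a standard normal random variable. Given a domain $\Omega\subseteq\CC$, we call $f$ \emph{caloric on $\Omega$} if $f(y,w)$ is holomorphic on $\Omega\times\CC$ and $f_y=\frac12f_{ww}$.

The identity $\partial_w^{2k}f=2^k\partial_y^kf$ has two consequences. If $f\not\equiv0$, then $f(y,\cdot)\not\equiv0$ for every $y\in\Omega$. Also, for $y$ in a compact subset of $\Omega$, Cauchy's estimates in $y$ give $|\partial_w^{2k}f(y,0)|+|\partial_w^{2k+1}f(y,0)|\le C^{k+1}k!$. Summing the Taylor series in $w$, we get, with another constant,
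\begin{equation}\label{gauss}
|f(y,w)|\le Ce^{C|w|^2},\quad w\in\CC.
\end{equation}

For a continuous function $\psi$ on $\R$ with $|\psi(k)|\le Ce^{\Lambda|k|}$, put
\[
\cW\psi(y,w)=\frac1{\sqrt{2\pi y}}\int_\R e^{-(w-k)^2/(2y)}\psi(k)\,dk .
\]
This function is caloric on $\Pi$. It equals $\E[\psi(w+\sqrt y\xi)]$ for real arguments, and it determines $\psi$. For $y$ in a compact set $Q\subset\Pi$, completing the square gives
\begin{equation}\label{Wbound}
|\cW\psi(y,w)|\le C\exp\big(C_Q(1+\Lambda+|w|)^2\big),
\end{equation}
where $C_Q$ depends only on $Q$.

\subsection{Problem formulation}

We use the market of \cite[Section 4.3]{LXZ}. The interest rate is zero. The coefficients $\mu:[0,T]\to\R^d$ and $\sigma:[0,T]\to\R^{d\times d}$ are continuous, each $\sigma(t)$ is invertible, and $\kappa=\sigma^{-1}\mu$. Portfolio weights lie in a closed convex set $\UU\subseteq\R^d$. Under a feedback strategy $\bu$, wealth satisfies
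\[
dX^\bu(s)=X^\bu(s)\,\bu^\top(s,X^\bu(s))\big(\mu(s)\,ds+\sigma(s)\,dW(s)\big),
\]
where $W$ is a $d$-dimensional Brownian motion. The objective $J(t,x;\bu)$ is the solution of
\[
\E\big[K(X^\bu(T),J(t,x;\bu))\mid X^\bu(t)=x\big]=0 .
\]

\begin{definition}
The class $\cK$ of \emph{regular objectives} consists of the continuous functions $K:(0,\infty)^2\to\R$ such that:
\begin{itemize}
\item[(i)] $K(z,z)=0$, and $K_z$ exists and is continuous and negative;
\item[(ii)] $|K(x,z)|+|K_z(x,z)|\le L(z)(x^\Lambda+x^{-\Lambda})$ for some $\Lambda>0$ and some locally bounded $L$.
\end{itemize}
The class $\cF$ consists of the $F\in C^2(0,\infty)$ with $F(1)=0$, $F'>0$, $F''<0$ and $|F|+|F'|+|F''|\le C(x^\Lambda+x^{-\Lambda})$ for some $C,\Lambda>0$. We embed $\cF$ in $\cK$ by $K(x,z)=F(x/z)$.
\end{definition}

The class $\cF$ is that of \cite[Assumption 4.1]{LXZ}. The normalization $K(z,z)=0$ makes $J$ a certainty equivalent. Two-point lotteries show that two members of $\cK$ have the same certainty equivalents exactly when they differ by a positive factor $c(z)$.

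As in \cite[Section 2]{LXZ}, fix a set $\mathcal D$ of admissible strategies that contains the constant ones. An admissible $\hat\bu$ is an \emph{equilibrium} if
\begin{equation}\label{eq}
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\big(J(t,x;\bu_{t,\epsilon,\mathbf v})-J(t,x;\hat\bu)\big)\le0
\end{equation}
for all $t\in[0,T)$, $x>0$ and $\mathbf v\in\mathcal D$. Here $\bu_{t,\epsilon,\mathbf v}$ follows $\mathbf v$ on $[t,t+\epsilon)$ and $\hat\bu$ at other times.

For $F\in\cF$ and $y\ge0$, define $b(y)$ and $G(y)$ by
\[
\E[F(Y)]=0,\qquad G(y)=\frac{\E[YF'(Y)]}{-\E[Y^2F''(Y)]},\qquad\text{where } Y=e^{b(y)+\sqrt y\xi}.
\]
In the notation of \cite{LXZ}, $b=-\log H$. This function is continuous and $b(0)=0$. We quote one result from the forward theory.

\begin{lemma}[{\cite[proof of Theorem 4.5]{LXZ}}]\label{forward}
Let $F\in\cF$ and let $\hat\bu:[0,T]\to\UU$ be a continuous state-independent strategy. Put $a=\sigma^\top\hat\bu$ and $A(t)=\int_t^T\|a(s)\|^2ds$. Then $\hat\bu$ is an equilibrium for $F$ if and only if
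\[
a(t)=P_t\big(G(A(t))\kappa(t)\big),\quad t\in[0,T),
\]
where $P_t$ is the projection onto $\sigma^\top(t)\UU$.
\end{lemma}

Write $\phi(w)=F(e^w)$. The sign conditions on $F$ become $\phi(0)=0$, $\phi'>0$ and $\phi''<\phi'$. The graph of $b$ is the real zero set of $\cW\phi$.

\begin{lemma}\label{basic}
Let $F\in\cF$. Then $b$ is real-analytic on $(0,\infty)$, and there
\begin{equation}\label{Gb}
1/G=1+2b'.
\end{equation}
If $|\phi(w)|\le Ce^{\Lambda|w|}$ with $\Lambda>0$, then $\cW\phi(y,\Lambda y)\ge\phi(1)/4$ and $|b(y)|\le\Lambda y$ for $y\ge y_1$. The threshold $y_1$ depends only on $C$, $\Lambda$ and a positive lower bound for $|\phi(\pm1)|$.
\end{lemma}

\begin{proof}
Let $f=\cW\phi$. At $(y,b(y))$ we have $f_w=\E[YF'(Y)]>0$ and $f_{ww}-f_w=\E[Y^2F''(Y)]$. The implicit function theorem gives analyticity and $b'=-f_{ww}/(2f_w)$, which is \eqref{Gb}.

Since $\phi(k)\ge\phi(1)\mathbf 1_{\{k\ge1\}}-Ce^{-\Lambda k}$, we have $f(y,\Lambda y)\ge\phi(1)/2-Ce^{-\Lambda^2y/2}$ when $\Lambda y\ge1$. In the same way $f(y,-\Lambda y)\le\phi(-1)/2+Ce^{-\Lambda^2y/2}$. The second assertion follows.
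\end{proof}

A portfolio that vanishes, or stays at a corner of $\UU$, may say little about $G$. We therefore make the following assumption in every statement that involves $\hat\bu$ or identification.

\begin{assumption}\label{info}
$F\in\cF$, and $\hat\bu$ is a continuous state-independent equilibrium for $F$. For some $t_0\in(0,T)$, the vector $\hat\bu(t_0)$ is nonzero and lies in the interior of $\UU$.
\end{assumption}

The last condition is automatic if $\UU=\R^d$ and $\kappa\not\equiv0$.

\begin{definition}
Let $F\in\mathcal C\subseteq\cK$. We say that $F$ is \emph{identified in $\mathcal C$} if every $K\in\mathcal C$ for which $\hat\bu$ is an equilibrium has the form $K(x,z)=c(z)F(x/z)$ with $c>0$.
\end{definition}

\section{Conditions for identification}\label{sec:main}

The objective $J$ depends nonlinearly on $K$. The first step is to replace the equilibrium condition by a linear one.

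\begin{lemma}\label{reduction}
If $\hat\bu$ is an equilibrium for $K\in\cK$, then
\begin{equation}\label{linear}
\E\big[K\big(ze^{b(y)+\sqrt y\xi},z\big)\big]=0,\quad y\ge0,\ z>0.
\end{equation}
Moreover, $\hat\bu$ is an equilibrium for $\tilde F\in\cF$ if and only if $\tilde F$ and $F$ have the same function $b$.
\end{lemma}

\begin{proof}
For $y>0$ and $m\in\R$, let $j(y,m)$ be the root $z$ of $\E[K(e^{m+\sqrt y\xi},z)]=0$. The root exists by monotone convergence. The left side is $C^1$ in $(y,m,z)$ with negative $z$-derivative, so $j$ is well defined and $C^1$.

Choose an open interval $I\ni t_0$ on which $\hat\bu$ is nonzero and interior to $\UU$. For $t\in I$, Lemma \ref{forward} and \eqref{Gb} give $\kappa(t)=(1+2b'(A(t)))a(t)$. Fix $t\in I$ and $v\in\UU$, and write $a=a(t)$, $\kappa=\kappa(t)$ and $\tilde a=\sigma^\top(t)v$. Under $\hat\bu$, the variable $\log X(T)$ is normal with variance $y=A(t)$. Its mean $m$ ranges over $\R$ as the initial wealth varies. Under $\bu_{t,\epsilon,v}$ it is normal with variance and mean
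\[
y+\epsilon(\|\tilde a\|^2-\|a\|^2)+o(\epsilon),\qquad
m+\epsilon\big((\tilde a-a)^\top\kappa-\tfrac12(\|\tilde a\|^2-\|a\|^2)\big)+o(\epsilon).
\]
By \eqref{eq}, the function $\tilde a\mapsto j_m\tilde a^\top\kappa+(j_y-\frac12j_m)\|\tilde a\|^2$ has a local maximum at $a$. Thus $j_m\kappa+(2j_y-j_m)a=0$. As $a\neq0$, we obtain
\[
j_y+b'(y)j_m=0\quad\text{on }A(I)\times\R .
\]
Hence, for each $m$, the number $z_m=j(y,m+b(y))$ does not depend on $y\in A(I)$. The function $y\mapsto\E[K(e^{m+b(y)+\sqrt y\xi},z_m)]$ is real-analytic on $(0,\infty)$ and vanishes on the open interval $A(I)$, so it vanishes identically. Letting $y\downarrow0$ gives $K(e^m,z_m)=0$, that is, $z_m=e^m$. This proves \eqref{linear}.

For $K(x,z)=\tilde F(x/z)$, equation \eqref{linear} says that $\tilde F$ has the same $b$ as $F$. The converse follows from \eqref{Gb} and Lemma \ref{forward}.
\end{proof}

We are thus led to the caloric functions that vanish on a given curve. Let $\He_n(w)=e^{-\partial_w^2/2}w^n$ be the Hermite polynomials; their roots are simple. Write $\He_{2n}(w)=p_n(w^2)$ and $\He_{2n+1}(w)=wq_n(w^2)$. Schur \cite{Schur29,Schur31} proved that $p_n$ and $q_n$ are irreducible over $\mathbb Q$ for all $n\ge1$. These polynomials are monic and distinct, so
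\begin{equation}\label{schur}
\He_m\text{ and }\He_n\text{ have no common nonzero root if }m\ne n .
\end{equation}
The next lemma combines \eqref{schur} with the standard local description of zero sets by caloric polynomials (see, e.g., \cite{PS}).

\begin{lemma}\label{local}
Let $f$ and $\tilde f$ be linearly independent and caloric on $\Omega$. Near any common zero $(y_0,w_0)$, all their common zeros lie on the graph of one holomorphic function $w=\beta(y)$.
\end{lemma}

\begin{proof}
Translate $(y_0,w_0)$ to the origin. Let $m$ and $n$ be the orders of vanishing of $f(0,\cdot)$ and $\tilde f(0,\cdot)$ at $0$. After subtracting a multiple of $f$ from $\tilde f$, we may assume that $m\ne n$.

By the heat equation, the Taylor series of $f$ has no monomial $y^jw^k$ with $2j+k<m$, and its terms with $2j+k=m$ add up to $c\,e^{y\partial_w^2/2}w^m$ with $c\ne0$. So
\[
g(\tau,\zeta)=\tau^{-m}f(-\tau^2,\tau\zeta)
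\]
is holomorphic across $\tau=0$, and $g(0,\zeta)=c\He_m(\zeta)$. The roots of $\He_m$ continue to holomorphic roots $\zeta_1(\tau),\dots,\zeta_m(\tau)$ of $g(\tau,\cdot)$. By Rouch\'e's theorem, for small $\tau\neq0$ the points $\tau\zeta_j(\tau)$ are all the zeros of $f(-\tau^2,\cdot)$ in a fixed small disc. The same description holds for $\tilde f$, with $\He_n$.

By \eqref{schur}, a common zero with small $\tau\ne0$ lies on a branch with $\zeta_j(0)=0$. If $m$ is even there is no such branch, and we take $\beta=0$. If $m$ is odd there is exactly one. It is odd in $\tau$, because $g(-\tau,-\zeta)=-g(\tau,\zeta)$. Hence $\tau\zeta_j(\tau)=\beta(-\tau^2)$ with $\beta$ holomorphic.
\end{proof}

Lemma \ref{local} prevents a shared zero curve from branching. Lemma \ref{apriori} in Appendix \ref{app:est} prevents it from escaping to infinity. Together they give a dichotomy.

\begin{theorem}\label{dichotomy}
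Let $\Omega\subseteq\CC$ be a simply connected domain and let $b$ be any holomorphic function on a disc in $\Omega$. Let $\mathcal N$ be the space of caloric functions on $\Omega$ that vanish on the graph of $b$. If $b$ extends holomorphically to $\Omega$, then $\dim\mathcal N=\infty$. Otherwise $\dim\mathcal N\le1$.
\end{theorem}

\begin{proof}
Suppose that $f,\tilde f\in\mathcal N$ are linearly independent, and let $Z$ be their common zero set. Consider a holomorphic germ $\beta$ at a point $y_*\in\Omega$ whose graph lies in $Z$. We claim that its radius of convergence $\delta$ is at least $\frac15\operatorname{dist}(y_*,\partial\Omega)$.

Assume not. By \eqref{gauss}, Lemma \ref{apriori} applies to $f(y_*+\delta y,\sqrt\delta w)$ and $\beta(y_*+\delta y)/\sqrt\delta$ when $C_0$ and $r_0$ are large. Hence $\beta$ extends continuously to the closure of $D(y_*,\delta)$, with graph in $Z$. By Lemma \ref{local}, it then extends holomorphically across every boundary point. This is impossible for a disc of convergence, and the claim follows. The claim allows us to continue $b$ along every path in $\Omega$. By the monodromy theorem, $b$ extends to $\Omega$.

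Conversely, let $b$ be holomorphic on $\Omega$. Following Hill \cite{Hill}, put
\begin{equation}\label{kernel}
S(t,w)=\frac1t\,e^{w^2/(2t)}\int_0^we^{-\zeta^2/(2t)}d\zeta=\sum_{n\ge0}\frac{w^{2n+1}}{(2n+1)!!\,t^{n+1}} .
\end{equation}
Then $S_t+\frac12S_{ww}=0$ and $S_w=(1+wS)/t$. For $v$ holomorphic on $\Omega$, define
\begin{equation}\label{hill}
g(y,w)=\frac1{2\pi i}\oint S\big(s-y,w-b(s)\big)v(s)\,ds,
\end{equation}
where the contour is a small circle around $y$. This function is caloric on $\Omega$. When $w=b(y)$, both $S(s-y,w-b(s))$ and $(w-b(s))/(s-y)$ have removable singularities at $s=y$. Therefore $g(y,b(y))=0$ and $g_w(y,b(y))=v(y)$. So $v\mapsto g$ is an injective linear map into $\mathcal N$.
\end{proof}

Define the exceptional set
\[
\cE=\{F\in\cF:\ 1/G\text{ extends holomorphically to }\Pi\}.
\]
By \eqref{Gb}, $F\in\cE$ if and only if $b$ extends holomorphically to $\Pi$. In that case, call a point of the imaginary axis \emph{regular} if $b$ extends holomorphically across it. We can now state the main result.

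\begin{theorem}\label{main}
Suppose that Assumption \ref{info} holds.
\begin{itemize}
\item[(i)] If $F\notin\cE$, then $F$ is identified in $\cK$.
\item[(ii)] Let $F\in\cE$. Suppose that $b$ extends continuously to $\overline\Pi$, that $b(y)/y\to\lambda>-\frac12$ as $y\to\infty$ in $\overline\Pi$, that $0$ is regular, and that
\begin{equation}\label{boundary}
\Big|\frac{\im b(i\tau)}\tau-\lambda\Big|<1+\lambda\quad\text{at every non-regular point }i\tau .
\end{equation}
Then $F$ is not identified in $\cF$. More precisely, there is a linearly independent family $(\eta_\alpha)$ of real entire functions of order at most two, indexed by an interval, with the following property. For each $\alpha$ and all small $\epsilon>0$, the function $F(x)+\epsilon\eta_\alpha(\log x)$ belongs to $\cF$ and has $\hat\bu$ as an equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\hat\bu$ be an equilibrium for $K\in\cK$. Fix $z>0$ and put $\psi(w)=K(ze^w,z)$. By \eqref{linear}, both $\cW\psi$ and $\cW\phi$ vanish on the graph of $b$ over $(0,\infty)$, and hence over a small disc around $1$. Theorem \ref{dichotomy} with $\Omega=\Pi$ gives $\psi=c(z)\phi$. The factor is positive, because $K(x,z)>K(x,x)=0$ for $x>z$.

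(ii) See Appendix \ref{app:converse}.
\end{proof}

Condition \eqref{boundary} is empty when $1/G$ is holomorphic on a neighborhood of $\overline\Pi$. The next theorem shows that case (i) is open and dense for convergence in polynomially weighted sup norms.

\begin{theorem}\label{generic}
Let $F\in\cF$.
\begin{itemize}
\item[(i)] If $F_n\in\cE$ and $\sup_{x>0}|F_n(x)-F(x)|/(x^\Lambda+x^{-\Lambda})\to0$ for some $\Lambda>0$, then $F\in\cE$.
\item[(ii)] Let $|F(x)|\le C(x^\Lambda+x^{-\Lambda})$ with $\Lambda>0$, and let $\gamma\ge6\Lambda$. Then $F(x)+\epsilon(1-x^{-\gamma})$ belongs to $\cF\setminus\cE$ for all small $\epsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Theorem \ref{main}(i) assumes no homogeneity of $K$. Outside $\cE$, the portfolio itself forces the preference to be CRRA. The proof uses \eqref{eq} for $K$ only at times near $t_0$.
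\item[(ii)] Equation \eqref{linear} holds also for $F\in\cE$. Thus the certainty equivalents of all lognormal laws, and in particular $J(t,x;\hat\bu)$, are identified even when the preference is not.
\item[(iii)] The results hold in the market with borrowing cost of \cite[Section 4.4]{LXZ}, provided that $\hat\bu(t_0)\ne0$ and $\mathbf 1\cdot\hat\bu(t_0)\ne1$. Near such a portfolio the drift is affine in the weights. Lemma \ref{reduction} then has the same proof, with $\kappa$ computed from the applicable interest rate and with the proof of \cite[Theorem 4.11]{LXZ} in place of Lemma \ref{forward}.
\end{itemize}
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Weighted and mixed CRRA utilities}

Let $U_\gamma(x)=(x^\gamma-1)/\gamma$ for $\gamma\ne0$, and $U_0=\log$. The examples in \cite{LXZ} are the weighted utilities, for which $F$ is a difference of two powers, and the mixed CRRA utilities $F=\int U_\gamma\,\mathbf F(d\gamma)$, where $\mathbf F$ is a probability measure with compact support in $(-\infty,1)$. Both belong to
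\[
\cF_0=\{F\in\cF:\ \phi\text{ extends to an entire function of order less than }2\}.
\]

\begin{theorem}\label{entire}
Suppose that Assumption \ref{info} holds and $F\in\cF_0$. The following are equivalent:
\begin{itemize}
\item[(a)] $F$ is not identified in $\cF_0$;
\item[(b)] $G\equiv1/R$ for some $R>0$;
\item[(c)] $F(x)=-x^{1-R}F(1/x)$ for all $x>0$ and some $R>0$.
\end{itemize}
If $F$ is a mixed CRRA utility, the same holds with $\cF_0$ in (a) replaced by the class of mixed CRRA utilities. In particular, $\hat\bu$ determines the mixing measure if and only if $G$ is not constant.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Choose $q\in[1,2)$ with $|\phi(w)|\le Ce^{|w|^q}$. By Young's inequality,
\[
|w+\sqrt y\xi|^q\le2|w|^q+\xi^2/4+C|y|^{q/(2-q)} .
\]
So $f(y,w)=\E[\phi(w+\sqrt y\xi)]$, which is even in $\sqrt y$, is caloric on $\CC$ and satisfies
\[
\log|f(y,w)|\le C\big(1+|w|^q+|y|^{q/(2-q)}\big).
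\]
By (a) and Lemma \ref{reduction}, two linearly independent caloric functions on $\CC$ vanish on the graph of $b$. Theorem \ref{dichotomy} shows that $b$ is entire.

For $\delta\ge1$, put $f_\delta(y,w)=f(\delta y,\sqrt\delta w)$ and $r_0^2=\delta^{q/(2-q)}$. Since $\delta^{q/2}|w|^q\le|w|^2+r_0^2$, we have $\log|f_\delta(y,w)|\le C(r_0+|w|)^2$ for $|y|<4$. Also $f_\delta(0,\delta^{-1/2})=\phi(1)>0$ and $b(0)=0$. Thus Lemma \ref{apriori} applies with $C_0$ independent of $\delta$, and gives
\[
|b(y)|\le C\sqrt\delta\,r_0=C\delta^{1/(2-q)},\quad |y|<\delta .
\]
Hence $b$ is a polynomial. By Lemma \ref{basic} it is linear, so $G$ is constant.

(b)$\Leftrightarrow$(c). This is the reflection principle. Put $\lambda=(R-1)/2$. Then (b) says that
\[
\cW\phi(y,\lambda y)=e^{-\lambda^2y/2}\,\E\big[e^{\lambda\sqrt y\xi}\phi(\sqrt y\xi)\big]=0,\quad y>0 .
\]
By uniqueness of Laplace transforms, this holds exactly when $e^{\lambda w}\phi(w)$ is odd, which is (c).

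(c)$\Rightarrow$(a). As $\lambda>-\frac12$, the interval $(|\lambda|,1+\lambda)$ is nonempty. For each $\alpha$ in it, $x^{\alpha-\lambda}-x^{-\alpha-\lambda}$ is a positive multiple of a mixed CRRA utility and satisfies (c) with the same $R$. These functions are pairwise non-proportional, and each has $\hat\bu$ as an equilibrium.

This also proves the statement for mixed CRRA utilities. Finally, $\phi'(w)/\phi'(0)=\int e^{\gamma w}\mathbf F(d\gamma)$ determines $\mathbf F$.
\end{proof}

\subsection{Finite mixtures of power utilities}

We now compare a finite mixture with all regular objectives. Here the condition at infinity in Theorem \ref{main}(ii) need not be assumed.

\begin{theorem}\label{finite}
Suppose that Assumption \ref{info} holds and that $F$ is a finite mixture of utilities $U_\gamma$ with $\gamma\in(-\infty,1)\setminus\{0\}$. If $1/G$ has no holomorphic extension to $\Pi$, then $F$ is identified in $\cK$. If it has a holomorphic extension to a neighborhood of $\overline\Pi$, then $F$ is not identified in $\cF$.
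\end{theorem}

\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

Both cases occur with non-constant $G$, even within a single two-point family.

\begin{example}[A sharp threshold]\label{threshold}
Let $F=pU_{-1}+(1-p)U_{-2}$ with $0<p<1$, and suppose that Assumption \ref{info} holds. Then $F$ is identified in $\cK$ if $p>1/\sqrt2$, and it is not identified even in $\cF$ if $p\le1/\sqrt2$.
\end{example}

\begin{proof}
We have $\cW\phi(y,w)=\frac{1+p}2-pe^{-w+y/2}-\frac{1-p}2e^{-2w+2y}$. So $\beta=b(y)-y$ solves
\[
(1+p)e^\beta-(1-p)e^{-\beta}=2pe^{-y/2}.
\]
With $\nu=p/\sqrt{1-p^2}$, this gives
\[
b(y)=y+\arsinh(\nu e^{-y/2})-\arsinh\nu,\qquad
\frac1{G(y)}=3-\frac p{\sqrt{p^2+(1-p^2)e^y}} .
\]
Let $p>1/\sqrt2$, so that $\nu>1$. A holomorphic extension $R$ of $1/G$ to $\Pi$ would satisfy $(3-R(y))^2(p^2+(1-p^2)e^y)=p^2$. This fails at $y=2\log\nu+i\pi\in\Pi$. Hence Theorem \ref{main}(i) applies.

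Let $p\le1/\sqrt2$, so that $\nu\le1$. The principal branch of $\arsinh$ is continuous on the closed unit disc and holomorphic there except at $\pm i$, and its imaginary part is at most $\pi/2$ in modulus. Thus $b$ is holomorphic on $\Pi$ and continuous on $\overline\Pi$, and $b(y)/y\to\lambda=1$. A point $i\tau$ can be non-regular only if $\nu=1$ and $\tau$ is an odd multiple of $\pi$. The left side of \eqref{boundary} is then at most $\frac12$. Hence Theorem \ref{main}(ii) applies.
\end{proof}

\begin{remark}
For $p\le1/\sqrt2$, the function $G$ in Example \ref{threshold} is not constant, while the competitors from Theorem \ref{main}(ii) have entire $\phi$ of order at most two. Therefore Theorem \ref{entire} becomes false if order two is admitted in $\cF_0$.
\end{remark}

\section{Conclusions}

Under Assumption \ref{info}, the equilibrium portfolio of a CRRA betweenness preference identifies it among all regular implicit objectives, unless the effective risk aversion $1/G$ is holomorphic on the right half-plane. The exceptional preferences form a closed set with empty interior. Those that meet the boundary conditions of Theorem \ref{main}(ii) share their equilibrium with an infinite-dimensional family. The answer is complete within $\cF_0$ and for the family of Example \ref{threshold}. We do not decide identification in $\cK$ for the members of $\cE$ that violate those boundary conditions.

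\begin{appendices}

\section{Estimation of zero curves}\label{app:est}

The first lemma shows that a caloric function is very small near a zero that moves fast.

\begin{lemma}\label{small}
Let $f$ be caloric and $b$ holomorphic on a neighborhood of the closed disc $\Delta=\overline{D(y_1,\rho)}$. Suppose that $f(y,b(y))=0$ and $|b'(y)|\ge V>0$ on $\Delta$. Put
\[
N=V^2\rho,\qquad M=\max\{|f(y,w)|:\ y\in\Delta,\ |w-b(y)|\le V\rho\}.
\]
Then $|f(y_1,w)|\le6Me^{-N/64}$ whenever $|w-b(y_1)|\le V\rho/16$.
\end{lemma}

\begin{proof}
The claim is trivial for $N<32$, so assume that $k=\lfloor N/32\rfloor\ge1$. Let $c_n(y)=\partial_w^nf(y,b(y))$. The heat equation gives
\begin{equation}\label{rec}
c_0=0,\qquad b'c_n=c_{n-1}'-\tfrac12c_{n+1}\quad(n\ge1).
\end{equation}
Put $\ell=V/4$ and, for $0\le j\le k$,
\[
M_j=\max\big\{\ell^{-n}|c_n(y)|:\ 0\le n\le2k-j,\ |y-y_1|\le\rho(1-j/k)\big\}.
\]
For $n\le2k$, Cauchy's estimate in $w$ gives $|c_n|\le Mn!/(V\rho)^n\le M\ell^n$, so $M_0\le M$. Next apply Cauchy's estimate in $y$, with radius $\rho/k$, to $c_{n-1}'$ in \eqref{rec}. We obtain
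\[
M_{j+1}\le\frac1V\Big(\frac k{\rho\ell}+\frac\ell2\Big)M_j=\Big(\frac{4k}N+\frac18\Big)M_j\le\frac{M_j}4 .
\]
Hence $|c_n(y_1)|\le4^{-k}\ell^nM$ for $n\le k$. For $n>k$ we keep the bound $Mn!/(V\rho)^n$. Summing the Taylor series at $b(y_1)$ yields
\[
|f(y_1,w)|\le M4^{-k}e^{N/64}+M\sum_{n>k}16^{-n}\le4Me^{-N/64}+2Me^{-N/32}.\qedhere
\]
\end{proof}

A nonzero caloric function cannot be too small on a disc. This limits the speed of its zeros.

\begin{lemma}\label{apriori}
Let $C_0,r_0\ge1$. Let $f$ be caloric on $D(0,4)$, with
\[
|f(y,w)|\le e^{C_0(r_0+|w|)^2}\ \text{ on }D(0,4)\times\CC,\qquad \max_{|w|\le r_0}|f(0,w)|\ge e^{-C_0r_0^2}.
\]
Let $b$ be holomorphic on $D(0,1)$, with $f(y,b(y))=0$ and $|b(0)|\le r_0$. Then
\[
|b(y)|\le Cr_0,\qquad|b'(y)|\le Cr_0(1-|y|)^{-2/3},\qquad |y|<1,
\]
where $C$ depends only on $C_0$. In particular, $b$ extends continuously to the closed disc.
\end{lemma}

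\begin{proof}
The constants $C_1,\dots,C_4$ below depend only on $C_0$.

\emph{Step 1: a lower bound at every time.} Fix $|y|<1$ and put $m=\max_{|w|\le2r_0}|f(y,w)|$. Choose $|w_*|\le r_0$ with $|f(0,w_*)|\ge e^{-C_0r_0^2}$. The Taylor coefficients of $f(\cdot,w_*)$ at $y$ are $e_k=\partial_w^{2k}f(y,w_*)/(2^kk!)$. Cauchy's estimates in $w$ and in $y$, together with $(2k)!/(2^kk!)\le k^k$, give
\[
|e_k|\le m(k/r_0^2)^k,\qquad|e_k|\le2^{-k}e^{4C_0r_0^2}.
\]
Use the first bound for $k\le n=\lceil10C_0r_0^2\rceil$ and the second for $k>n$. Then
\[
e^{-C_0r_0^2}\le\sum_k|e_k|\le(n+1)(11C_0)^nm+\tfrac12e^{-C_0r_0^2},
\]
so $m\ge e^{-C_1r_0^2}$.

\emph{Step 2: a lower bound on small discs.} Let $|y|<1$, $w_0\in\CC$ and $r=r_0+|w_0|$. By Hadamard's three circles theorem, $L(t)=\log\max_{|w-w_0|\le tr}|f(y,w)|$ is convex in $\log t$. Step 1 gives $L(2)\ge-C_1r^2$, and the hypothesis gives $L(4)\le25C_0r^2$. Therefore
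\begin{equation}\label{lower}
L(t)\ge L(2)-(L(4)-L(2))\log_2(2/t)\ge-C_2r^2/t,\quad0<t\le1 .
\end{equation}

\emph{Step 3: choice of a disc.} We select a point as in the usual proof of Bloch's theorem. Put $\Theta=|b'|/(r_0+|b|)$. Fix $\varrho\in(0,1)$ and let $y_1$ maximize $(\varrho-|y|)^{2/3}\Theta(y)$ on $|y|\le\varrho$. We may assume that the maximum is positive. Set
\[
\delta=\varrho-|y_1|,\qquad\theta=\Theta(y_1),\qquad r=r_0+|b(y_1)|,\qquad h=\min\{\delta/2,\,1/(4\theta)\}.
\]
On $|y-y_1|\le h$, maximality gives $\Theta\le2\theta$. So $\log(r_0+|b|)$ is $2\theta$-Lipschitz there, whence $r_0+|b|\le2r$ and $|b'|\le4\theta r$. By Schwarz's lemma,
\[
|b'(y)-b'(y_1)|\le5\theta r|y-y_1|/h .
\]
Thus $|b'|\ge V:=\theta r/2$ on $|y-y_1|\le\rho:=h/10$.

\emph{Step 4: comparison.} Let $t=\theta h/20=\min\{\theta\delta/40,\,1/80\}$. In Lemma \ref{small} we have $V\rho=tr$, $N=\theta tr^2/2$ and $M\le e^{9C_0r^2}$. Compare its conclusion with \eqref{lower} at $t/16$, for $y=y_1$ and $w_0=b(y_1)$. This gives
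\[
\theta tr^2/128\le\log6+9C_0r^2+16C_2r^2/t,
\]
so $\theta t^2\le C_3$. Hence $\theta\le6400C_3$ or $\theta^3\delta^2\le1600C_3$. In both cases $\delta^{2/3}\theta\le C_4$.

Letting $\varrho\uparrow1$, we get $\Theta(y)\le C_4(1-|y|)^{-2/3}$. Integration along radii gives $r_0+|b|\le2r_0e^{3C_4}$, and both estimates follow. The bound on $b'$ is integrable along radii, so $b(sy)$ converges uniformly on $|y|\le1$ as $s\uparrow1$. This gives the continuous extension.
\end{proof}

\section{Some proofs}

\subsection{Proof of Theorem \ref{main}(ii)}\label{app:converse}

Formula \eqref{hill} provides many caloric functions that vanish on the graph of $b$. We choose ones whose initial values are increasing and concave in wealth near $0$ and near $\infty$.

\paragraph{Construction.}
Put $\beta(y)=b(y)-\lambda y$ and $\omega(\tau)=|\im\beta(i\tau)/\tau|$. The non-regular points form a closed set that avoids $0$, and $\omega(\tau)\to0$ as $|\tau|\to\infty$. By \eqref{boundary}, there is $\alpha_0\in(|\lambda|,1+\lambda)$ such that $\omega(\tau)<\alpha_0$ whenever $i\tau$ is non-regular. The set
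\[
\mathcal T=\{0\}\cup\{\tau\ne0:\omega(\tau)\ge\alpha_0\}
\]
is compact, and all points of $i\mathcal T$ are regular. So we can choose a small, smooth, compactly supported $\chi\ge0$, positive on $\mathcal T$, such that $\beta$ is holomorphic on
\[
\Omega=\{y:\re y>-\chi(\im y)\}
\]
and continuous on $\overline\Omega$. Note that $0\in\Omega$.

Fix $\alpha\in(\alpha_0,1+\lambda)$. Let $g$ be given by \eqref{hill}, with $\beta$ in place of $b$ and with $v(s)=e^{\alpha^2s/2}$. Put
\begin{equation}\label{hint}
h(w)=g(0,w)=\frac1{2\pi i}\oint S(s,Z)e^{\alpha^2s/2}ds,\qquad Z=w-\beta(s),
\end{equation}
and $\eta_\alpha(w)=e^{-\lambda w}h(w)$. These functions are entire of order at most two by \eqref{gauss}. They are real on $\R$, since $\beta$ has real Taylor coefficients at $0$.

\paragraph{Asymptotics.}
We claim that there are real numbers $\alpha_w\to\alpha$ such that
\begin{equation}\label{asym}
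h^{(j)}(w)=\big(\tfrac12\alpha^{j-1}+o(1)\big)e^{\alpha_ww},\quad w\to+\infty,\quad j=0,1,2 .
\end{equation}
For $s=w\zeta$ we have $Z^2/(2s)+\alpha^2s/2=w\Phi_w(\zeta)$, where
\[
\Phi_w(\zeta)=\frac{(1-\beta(w\zeta)/w)^2}{2\zeta}+\frac{\alpha^2\zeta}2\longrightarrow\frac1{2\zeta}+\frac{\alpha^2\zeta}2 .
\]
Because $\beta(s)=o(|s|)$, the convergence is uniform on compact subsets of $\overline\Pi\setminus\{0\}$, and derivatives converge locally uniformly in $\Pi$. As $\Phi_w$ is real on $(0,\infty)$, it has a real critical point $\zeta_w\to1/\alpha$.

Put $\psi_w(\theta)=\Phi_w(\zeta_we^{i\theta})$ and $\alpha_w=\psi_w(0)$. Then $\psi_w'(0)=0$. Moreover $\psi_w(\theta)\to\alpha\cos\theta$ uniformly for $|\theta|\le\pi/2$, and in $C^2$ for $|\theta|\le\pi/3$.

Differentiate \eqref{hint} $j$ times and move the contour to the boundary of $\Omega\cap D(0,w\zeta_w)$. This contour has length $O(w)$. On it $|s|$ is bounded below and $|Z|=O(w)$. From \eqref{kernel} and $S_w=(1+wS)/t$ we get
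\begin{equation}\label{crude}
|\partial_Z^jS(s,Z)|\le Cw^3\max\big\{1,|e^{Z^2/(2s)}|\big\}.
\end{equation}
We split the contour into three parts.

On the part in $\partial\Omega$ we have $\re s\le0$, so $|e^{\alpha^2s/2}|\le1$. Also, uniformly,
\[
\re\frac{Z^2}{2s}=w^2\re\frac1{2s}-w\re\frac{\beta(s)}s+o(w).
\]
The set of $s\in\partial\Omega$ with $|\re(\beta(s)/s)|\ge\alpha_0$ is compact, and by the choice of $\chi$ it lies in $\{\re s<0\}$. There the last display is at most $-cw^2+Cw$ with $c>0$. Elsewhere it is at most $(\alpha_0+o(1))w$. By \eqref{crude}, this part contributes $O(e^{(\alpha_0+o(1))w})$.

On the arcs $s=w\zeta_we^{i\theta}$ with $\pi/3\le|\theta|\le\pi/2$, estimate \eqref{crude} gives a contribution $O(e^{(\alpha/2+o(1))w})$.

On the arc $|\theta|\le\pi/3$, we have $|Z/\sqrt s|\to\infty$ and $|\arg(Z/\sqrt s)|\le\pi/6+o(1)$. Hence $\int_0^Ze^{-\zeta^2/(2s)}d\zeta=\sqrt{\pi s/2}\,(1+o(1))$, and $S(s,Z)$ is exponentially large. It follows that, uniformly on this arc,
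\[
\partial_Z^jS(s,Z)\,e^{\alpha^2s/2}=(1+o(1))\,(\alpha e^{-i\theta})^j\sqrt{\frac\pi{2s}}\;e^{w\psi_w(\theta)} .
\]
For large $w$ we have $\re\psi_w''\le-\alpha/4$ on the arc. Use $ds=is\,d\theta$ and substitute $\theta=t/\sqrt w$. By dominated convergence, the contribution is
\[
(1+o(1))\,\frac{\alpha^j}{2\pi}\sqrt{\frac{\pi w}{2\alpha}}\sqrt{\frac{2\pi}{\alpha w}}\;e^{\alpha_ww}.
\]
This proves \eqref{asym}. Since $S$ is odd in its second argument, $-h(-w)$ is given by \eqref{hint} with $-\beta$ in place of $\beta$. So it satisfies \eqref{asym} too, with its own numbers $\alpha_w$.

\paragraph{Verification.}
Write $\eta=\eta_\alpha$ and $\gamma_\pm=\pm\alpha-\lambda$. Then $0<\gamma_+<1$ and $\gamma_-<0$. By \eqref{asym}, the functions $\eta,\eta',\eta''$ grow at most exponentially on $\R$. Furthermore, as $w\to\pm\infty$,
\[
\pm\eta>0,\qquad\eta'/\eta\to\gamma_\pm,\qquad\eta''/\eta\to\gamma_\pm^2 .
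\]
Hence $\eta'>0$ and $\eta''<\eta'$ outside a compact interval. On that interval $\phi'$ and $\phi'-\phi''$ have positive minima. Also $\eta(0)=g(0,\beta(0))=0$. Therefore $F(x)+\epsilon\eta(\log x)$ belongs to $\cF$ for all small $\epsilon>0$.

The function $e^{-\lambda w+\lambda^2y/2}g(y,w-\lambda y)$ is caloric on $\Omega$, equals $\eta$ at $y=0$, and vanishes on the graph of $b$. By \eqref{gauss} and Tychonoff's uniqueness theorem, it coincides with $\cW\eta$ for $y>0$ and $w\in\R$. So the perturbed function has the same $b$ as $F$, and Lemma \ref{reduction} applies. Finally, the $\eta_\alpha$ are linearly independent because their growth rates at $+\infty$ are distinct.\qed

\subsection{Proof of Theorem \ref{generic}}\label{app:generic}

(i) Let $\phi_n$ and $b_n$ correspond to $F_n$, and put $f_n=\cW\phi_n$ and $f=\cW\phi$. By \eqref{Wbound}, $f_n\to f$ locally uniformly on $\Pi\times\CC$, and the $f_n$ satisfy \eqref{Wbound} with common constants. Strict monotonicity in $w$ gives $b_n(y)\to b(y)$ for real $y>0$.

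Suppose that $(b_n(y_*))$ is bounded for some $y_*\in\Pi$, and let $\delta=\re y_*/5$. Since $f(y_*,\cdot)\not\equiv0$, Lemma \ref{apriori} applies to $f_n(y_*+\delta y,\sqrt\delta w)$ with $C_0$ and $r_0$ independent of $n$. So $(b_n)$ is uniformly bounded on $D(y_*,\delta)$. Every point of $\Pi$ is reached from $1$ by a finite chain of such discs. Hence $(b_n)$ is locally bounded on $\Pi$, and by Montel's theorem a subsequence converges to a holomorphic extension of $b$.

(ii) The perturbed function $F_\epsilon$ clearly belongs to $\cF$. Its transform is
\[
f_\epsilon(y,w)=f(y,w)+\epsilon\big(1-e^{-\gamma w+\gamma^2y/2}\big),
\]
and we denote its zero curve by $b_\epsilon$. Suppose that $F_\epsilon\in\cE$ along a sequence $\epsilon=e^{-L}\to0$. By (i), $F\in\cE$, so along this sequence
\[
d_L(y)=\big(b_\epsilon(Ly)-b(Ly)\big)/L
\]
is holomorphic on $\Pi$. We show that $(d_L)$ is locally bounded near $(0,\infty)$ and tends to zero for small $y$, but not for large $y$. This contradicts Vitali's theorem.

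\emph{Local boundedness.} Lemma \ref{basic} holds for $F$ and $F_\epsilon$ with exponent $\gamma$, uniformly in $\epsilon\le1$. Fix $y_*>0$, and put $\delta=y_*/5$ and $r_0=\gamma\sqrt{5Ly_*}$. Consider
\[
\hat f(y,w)=f_\epsilon\big(L(y_*+\delta y),\sqrt{L\delta}\,w\big).
\]
This is the transform of $k\mapsto F_\epsilon(e^{\sqrt{L\delta}k})$ at time $5+y$. So \eqref{Wbound} gives the upper bound in Lemma \ref{apriori}, with $C_0$ independent of large $L$. By Lemma \ref{basic}, $\hat f(0,r_0)\ge\phi(1)/4$ and $|b_\epsilon(Ly_*)|/\sqrt{L\delta}\le r_0$. Lemma \ref{apriori} now yields $|b_\epsilon(Ly)|\le CL$ on $D(y_*,\delta)$. The same argument applies to $b$. Thus $(d_L)$ is locally bounded on the domain $\bigcup_{y_*>0}D(y_*,y_*/5)$.

\emph{Small $y$.} Fix $y>0$ and put $Y=Ly$. For large $L$, both $b(Y)$ and $b_\epsilon(Y)$ lie in $[-\gamma Y,\gamma Y]$. For $w$ in this interval,
\[
f_w(Y,w)\ge\frac{2\min_{[-1,1]}\phi'}{\sqrt{2\pi Y}}\,e^{-(\gamma Y+1)^2/(2Y)}\ge e^{-\gamma^2Y}.
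\]
Also $|f(Y,b_\epsilon(Y))|\le\epsilon e^{3\gamma^2Y/2}$. Hence $|b_\epsilon(Y)-b(Y)|\le e^{-L+5\gamma^2Y/2}$, and $d_L(y)\to0$ if $y<2/(5\gamma^2)$.

\emph{Large $y$.} Let $y\ge\Lambda^{-2}$. We have $\phi(k)\le C'e^{\Lambda k}$ on $\R$ and $\gamma^2/2-2\gamma\Lambda\ge6\Lambda^2$. Therefore, for large $L$,
\[
f_\epsilon(Y,2\Lambda Y)\le C'e^{5\Lambda^2Y/2}+1-e^{5\Lambda^2Y}<0 .
\]
So $b_\epsilon(Y)>2\Lambda Y$, while $b(Y)\le\Lambda Y$ by Lemma \ref{basic}. Thus $d_L(y)\ge\Lambda y$, which gives the contradiction.\qed

\subsection{Proof of Theorem \ref{finite}}\label{app:finite}

The first assertion is Theorem \ref{main}(i). For the second, it is enough to show that $b(y)/y$ has a limit greater than $-\frac12$ as $y\to\infty$ in $\overline\Pi$.

Write $\phi(w)=\sum_{j=1}^nc_je^{\gamma_jw}$ with $c_j\ne0$ and $\gamma_1<\dots<\gamma_n<1$, where one exponent may be $0$. Since $\phi$ is strictly increasing and $\phi(0)=0$, we have $n\ge2$ and $\gamma_1\le0$. Hence $\lambda=-(\gamma_1+\gamma_n)/2>-\frac12$. Put $\alpha_j=\gamma_j+\lambda$, so that $\alpha_1=-\alpha_n$. Then $\beta(y)=b(y)-\lambda y$ is a zero curve of
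\[
g(y,w)=\sum_{j=1}^nc_je^{\alpha_jw+\alpha_j^2y/2}.
\]
After division by $e^{\alpha_n^2y/2}$, the coefficients of $e^{\pm\alpha_nw}$ are nonzero constants and the other coefficients are bounded on $\overline\Pi$. So $\re\beta$ is bounded on $\overline\Pi$, and therefore $|\beta'(y)|\le C/\re y$. Integrating from $1$ to $|y|$, then vertically, and then horizontally to $y$, we get $|\beta(y)|\le C\log(2+|y|)$ for $\re y\ge1$.

For real $\tau$, consider $g(1+i\tau+y,\,\beta(1+i\tau)+w)$. It is a sum of the same form as $g$, and the moduli of its coefficients are bounded above and away from zero uniformly in $\tau$. Because the functions $e^{\alpha_jw}$ are linearly independent, it satisfies the hypotheses of Lemma \ref{apriori} with $r_0=1$ and with $C_0$ independent of $\tau$. Thus $|\beta(y)-\beta(1+i\tau)|\le C$ on the closure of $D(1+i\tau,1)$. These closed discs cover the strip $0\le\re y\le1$. Hence $|\beta(y)|\le C\log(2+|y|)$ on $\overline\Pi$, and Theorem \ref{main}(ii) applies.\qed

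\end{appendices}

\end{document}
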